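\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[text={33pc,605pt},centering]{geometry}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathbb X}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\SI}{\mathscr I}
\newcommand{\e}{\mathrm e}
\newcommand{\1}{\mathbf 1}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

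\title[Logarithmic free-energy dissipation at coexistence]{Logarithmically slow free-energy dissipation for the low-temperature area interaction at phase coexistence in dimension $d\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the birth-and-death dynamics of the area-interaction (Widom--Rowlinson) point process in $\R^d$, with activity and inverse temperature both equal to $z$. For $d\ge3$ and large $z$, where two phases coexist, we construct a translation-invariant, mixing initial law of finite specific entropy whose excess free energy is at least $(\log t)^{-K}$ at all large times $t$. For $d\ge2$ and all $z$, every translation-invariant initial law of finite specific entropy has excess free energy $O((\log t)^{-1/(d-1)})$. Hence, for $d\ge3$ and large $z$, the worst-case dissipation lies between two powers of $\log t$, and no power law holds.
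\end{abstract}

\maketitle

\section{Free-energy dissipation, defective logarithmic Sobolev inequalities and long-lived stripes at phase coexistence}

A modified logarithmic Sobolev inequality (MLSI) says that a reversible dynamics loses free energy at a rate proportional to the amount that is left. Wu \cite{Wu} proved it for Poisson point processes, and Dai Pra and Posta \cite{DP} for weakly interacting ones. Steenbeck \cite{St} showed that it fails as soon as there are two translation-invariant Gibbs measures, and pointed out that a quantitative understanding of the dissipation is missing in that regime. We address this problem for his example of non-uniqueness, the area interaction.

Let us fix the setting. We write $\pi$ for the Poisson point process of intensity $z>0$ on $\R^d$, and $B(A)$ for the union of the closed unit balls centred in $A$. The energy of a finite configuration is
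\[
H(\eta)=z\,|B(\eta)|.
\]
After rescaling space, this is the area interaction of \cite{St} with $\gamma=1$ and $R=z^{1/d}$. For $d\ge2$ and large $z$ it has a liquid and a gas phase \cite{Ru,CCK}. Let $G_{\Lambda,\omega}$ be the Gibbs distribution in $\Lambda$ with boundary condition $\omega$. Put $\Lambda_n=[-n,n]^d$ and $\nu_n=G_{\Lambda_n,\emptyset}$. The shifts are denoted by $\theta_x$, and the set of shift-invariant laws by $\mathcal P_\theta$.

With $D_xF(\eta)=F(\eta+\delta_x)-F(\eta)$, the birth-and-death semigroup $(T_t)_{t\ge0}$ has generator
\[
\mathscr LF(\eta)=\int b(x,\eta)D_xF(\eta)\d x+\sum_{x\in\eta}\{F(\eta-\delta_x)-F(\eta)\},
\qquad b(x,\eta)=z\e^{-z|B(x)\setminus B(\eta)|}.
\]
Let $I(\cdot\,|\,\cdot)$ denote relative entropy. For a Gibbs measure $\nu\in\mathcal P_\theta$, the \emph{excess free energy} of $\mu\in\mathcal P_\theta$ is the specific relative entropy
\[
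\SI(\mu\,|\,\nu)=\lim_{n\to\infty}|\Lambda_n|^{-1}I(\mu_{\Lambda_n}\,|\,\nu_{\Lambda_n}).
\]
Its value does not depend on the choice of $\nu$.

Jahnel, K\"oppl, Steenbeck and Zass \cite{JKSZ} proved, for a large class of initial laws, that $\SI(\mu T_t\,|\,\nu)$ decreases and that all limit points of $\mu T_t$ are Gibbs measures. This is a qualitative result. More recent work treats the gradient-flow structure of such dynamics \cite{EHS} and derives uniqueness from spectral gaps \cite{Go}. For the planar Ising model, Gheissari and Sly \cite{GS} prove rapid ordering from biased initial states. None of this answers the following question:

\emph{How fast is free energy dissipated when phases coexist? In particular, does a power law replace the exponential law?}

Coarsening by mean curvature suggests the rate $t^{-1/2}$, and one-sided coarsening bounds in the style of Kohn and Otto \cite{KO} are also power laws. Our main result is that the worst case is much slower.

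\begin{theorem}[Logarithmic dissipation]\label{thm}
Let $\nu\in\mathcal P_\theta$ be a Gibbs measure.
\begin{enumerate}
\item[(a)] Let $d\ge2$ and $z>0$. There are $C,t_0$ such that for all $\mu\in\mathcal P_\theta$ and $t\ge t_0$,
\[
\SI(\mu T_t\,|\,\nu)\le C(\log t)^{-1/(d-1)}+t^{-1/2}\SI(\mu\,|\,\nu).
\]
\item[(b)] Let $d\ge3$. There are $z_0$ and $K$, depending only on $d$, with the following property. For every $z\ge z_0$ there is a mixing $\mu\in\mathcal P_\theta$ with $\SI(\mu\,|\,\nu)<\infty$ and
\[
\SI(\mu T_t\,|\,\nu)\ge(\log t)^{-K}\qquad\text{for all sufficiently large }t.
\]
\end{enumerate}
\end{theorem}

The theorem also measures how badly the MLSI fails. Put
\[
\mathcal E_n(F)=\nu_n\Big[\int_{\Lambda_n}b(x,\cdot)\,(D_xF)(D_x\log F)\d x\Big].
\]
For $s>0$, let $c_*(s)$ be the infimum of the constants $c$ such that, for all large $n$ and all probability densities $F$ with respect to $\nu_n$,
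\[
\Ent_{\nu_n}[F]:=\nu_n[F\log F]\le c\,\mathcal E_n(F)+s|\Lambda_n|.
\]

\begin{corollary}\label{cor}
For $d\ge3$, $z\ge z_0$ and all small $s>0$,
\[
\exp\big(s^{-1/(K+1)}\big)\le c_*(s)\le\exp\big(Cs^{-(d-1)}\big).
\]
\end{corollary}

Part (a) of the theorem is the easy half. It follows from our first proposition.

\begin{proposition}[Defective MLSI and decay]\label{p:upper}
Let $d\ge2$, $z>0$ and $s\in(0,1]$. Then $c_*(s)\le\exp(Cs^{-(d-1)})$ with $C=C(d,z)$. Moreover, for $t>0$ and $\mu\in\mathcal P_\theta$ with $\SI(\mu\,|\,\nu)<\infty$,
\[
\SI(\mu T_t\,|\,\nu)\le s+c_*(s)\,t^{-1}\SI(\mu\,|\,\nu).
\]
\end{proposition}

For part (b) we stack flat layers of liquid and gas. No curvature drives such a stack, much as in the slow motion of one-dimensional fronts \cite{CP}. The obstacle is noise. No lattice pins the interfaces, as it does in Dobrushin's theorem \cite{Do}, and neighbouring interfaces may annihilate once they touch. We therefore have to bound their fluctuations.

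To state the bound, tile space by \emph{blocks} of side $10$, and each block by \emph{cells} of side $1/(10d)$. Two blocks, or two cells, are adjacent if their closures meet. Let $\hat Q$ be the union of a block $Q$ and its neighbours. Given a configuration, $Q$ is \emph{liquid} if every cell of $\hat Q$ is occupied, \emph{gas} if $\hat Q$ is empty, and \emph{mixed} otherwise. A \emph{cluster} of a configuration is a connected component for steps of length at most $2$.

We use the two-colour representation \cite{WR}. Let $P_{D^+,D^-}$ be the law of independent Poisson processes $\omega^\pm$ of intensity $z$ on $D^\pm$, conditioned on $\dist(\omega^+,\omega^-)>1$. The conditioning will always concern a bounded region only. Given $\omega^\pm$, the process $\omega^\mp$ is Poisson on $D^\mp\setminus B(\omega^\pm)$. The marginal $\omega^\pm$ has Papangelou intensity
\begin{equation}\label{pap}
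z\,\1_{D^\pm}(x)\exp\big(-z\,|(B(x)\cap D^\mp)\setminus B(\eta)|\big).
\end{equation}
The types of blocks always refer to $\omega^+$. From now on,
\[
W=(\log n)^{4d+11},\qquad L=100W,
\]
and $O(n^{-\infty})$ means $O(n^{-p})$ for every $p$.

\begin{proposition}[Flat interfaces]\label{p:flat}
Let $d\ge3$ and $z\ge z_0$. Let $\Lambda=[-n,n]^{d-1}\times[-n_1,n_2]$ with $0<n_1,n_2\le n$, and let
\[
D^+=\Lambda\cup\{x_d<-1\},\qquad D^-=\Lambda\cup\{x_d>1\}.
\]
The following holds with $P_{D^+,D^-}$-probability $1-O(n^{-\infty})$, uniformly in $n_1,n_2$ and in the position of the grid. Every connected set of non-liquid blocks that meets $\Lambda$ and lies in $\{x_d\le-W\}$ has diameter at most $W/2$. Consequently, every cluster of $\omega^-$ meeting $\{x_d\le-3W\}$ has diameter at most $W$.
\end{proposition}

Let $E_n$ be the event that some connected set of $\lceil W/(10d)\rceil$ mixed blocks meets $\Lambda_{3L}$. This event is very rare in equilibrium.

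\begin{proposition}[Stripes survive]\label{p:stripes}
Let $d\ge3$, $z\ge z_0$, and let $n$ be large. There is a law $\mu_n$ on configurations in $\Lambda_n$, with $I(\mu_n\,|\,\pi_{\Lambda_n})\le2z|\Lambda_n|$, that has the following property. If the dynamics $(\eta_t)$ starts from $\mu_n$ in $\Lambda_n$ and arbitrarily outside, then
\[
\mathbb P(\theta_x\eta_t\in E_n)\ge\tfrac12\qquad\text{for all }t\le\sqrt n\text{ and }x\in\Lambda_{n/4}.
\]
\end{proposition}

Most of the work goes into Proposition \ref{p:flat}. We know of no published estimate that could be quoted in its place; the closest work we know, \cite{HJKP}, concerns a planar droplet in the zero-temperature limit. Our proof starts from the virial identity behind the mechanical theory of surface tension \cite{KB}. We treat it as a noisy first-variation formula and argue as in the regularity theory of De Giorgi and Allard \cite{Al,Ma}, with density estimates modelled on \cite{CC}. Rotation invariance makes the errors proportional to the oscillation of the interface. The noise in the height at scale $r$ is $r^{(3-d)/2}$ up to logarithms, which explains the assumption $d\ge3$.

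We close with what remains open. The two exponents in Theorem \ref{thm} do not match, and our value $K=d(4d+11)+3$ is not optimised. The exponentially weak attraction between flat interfaces suggests the rate $1/\log t$, which we do not prove. We make no claim about lower bounds for $d=2$.

\section{Proofs}

Section \ref{s:up} contains the upper bound. After some preparations in Section \ref{s:pure}, Section \ref{s:str} derives the lower bound from Proposition \ref{p:flat}. That proposition is proved in Sections \ref{s:flat}--\ref{s:log}.

Constants $c,C$ depend only on $d$, while $C_z$ may also depend on $z$. We use two standard tools.

\emph{Comparison} \cite{GK}. Suppose the Papangelou intensities of two finite point processes satisfy $b_1(x,\eta_1)\le b_2(x,\eta_2)$ whenever $\eta_1\subseteq\eta_2$. Then the processes can be coupled so that the first is contained in the second. In particular, \eqref{pap} defines processes dominated by $\pi$.

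\emph{Finite speed of propagation.} Construct the dynamics from birth proposals of rate $z$, acceptance marks and lifetimes. A discrepancy between two processes driven by the same data can only travel along proposals with increasing times and steps of length at most $2$. The expected number of such chains of length $k$ that end in $\Delta$ before time $t$ is at most $|\Delta|(Czt)^k/k!$.

\subsection{A defective inequality and the upper bound}\label{s:up}
Let $Q$ be a cube of side $\ell\ge1$. Only points within distance $1$ of $\partial Q$ can be covered by balls from both sides. Hence
\begin{equation}\label{surf}
\big|\log(\mathrm dG_{Q,\omega}/\mathrm dG_{Q,\emptyset})\big|\le C_z\ell^{d-1}.
\end{equation}
It follows that, with $p$ the pressure,
\begin{equation}\label{fe}
\SI(\mu\,|\,\nu)=\lim_n|\Lambda_n|^{-1}I(\mu_{\Lambda_n}\,|\,\nu_n)=\SI(\mu\,|\,\pi)+z\,\mu(0\in B(\eta))+p.
\end{equation}
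Recall that $\SI(\mu\,|\,\pi)=\sup_n|\Lambda_n|^{-1}I(\mu_{\Lambda_n}|\pi_{\Lambda_n})$ is lower semicontinuous for convergence on local events; see e.g.\ \cite{De}.

\begin{proof}[Proof of Proposition \ref{p:upper}]
Let $\alpha(\ell)$ be the best constant in
\[
\Ent_G[F]\le\alpha\,G\Big[\int_Q(D_xF)(D_x\log F)\d x\Big],\qquad G=G_{Q,\emptyset}.
\]
This inequality tensorises. Its integrand is non-negative, so a change of measure with log-density bounded by $a$ costs a factor $\e^{2a}$ \cite{HS}. It holds for $\pi_Q$ with constant $z$ \cite{Wu}, whence $\alpha(\ell)\le C_z$ for $\ell\le2$. Cutting $Q$ into $2^d$ cubes gives $\alpha(\ell)\le\e^{C_z\ell^{d-1}}\alpha(\ell/2)$. Thus $\alpha(\ell)\le\e^{C_z\ell^{d-1}}$ for $\ell\ge1$. By \eqref{surf}, the same bound holds for every boundary condition.

Tile $\Lambda_n$ by cubes $Q$ of side $\ell$ and put $\nu'=\bigotimes_QG_{Q,\emptyset}$. Then $|\log(\mathrm d\nu_n/\mathrm d\nu')|\le C_z|\Lambda_n|/\ell$. For $\varrho=F\nu_n$, tensorisation of entropy gives
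\[
I(\varrho\,|\,\nu')\le\sum_Q\varrho\big[I(\varrho(\cdot\,|\,\eta_{Q^c})\,|\,G_{Q,\emptyset})\big].
\]
Using \eqref{surf} and $\inf b>0$, we obtain
\[
\Ent_{\nu_n}[F]\le\sum_Q\nu_n\big[\Ent_{G_{Q,\eta}}[F]\big]+\frac{C_z|\Lambda_n|}\ell\le\e^{C_z\ell^{d-1}}\mathcal E_n(F)+\frac{C_z|\Lambda_n|}\ell .
\]
Taking $\ell$ of order $C_z/s$ proves the first claim.

Next, let $\varrho^n_t=F_t\nu_n$ be the law of the dynamics in $\Lambda_n$ with empty boundary condition, started from $\mu_{\Lambda_n}$. Its relative entropy decreases, and $\int_0^t\mathcal E_n(F_u)\d u\le I(\varrho^n_0|\nu_n)$. For $c>c_*(s)$ and large $n$, averaging over $[0,t]$ yields
\[
I(\varrho_t^n\,|\,\nu_n)\le s|\Lambda_n|+c\,t^{-1}I(\mu_{\Lambda_n}\,|\,\nu_n).
\]
Tile space by independent copies of $\varrho^n_t$ and apply a uniform shift. By \eqref{fe}, the resulting law has excess free energy at most $|\Lambda_n|^{-1}I(\varrho^n_t|\nu_n)+o(1)$. By finite speed of propagation, it converges on local events to $\mu T_t$. Lower semicontinuity gives the second claim.
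\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(a)]
Choose $s$ with $\exp(Cs^{-(d-1)})=\sqrt t$ in Proposition \ref{p:upper}.
\end{proof}

\subsection{Peierls estimates and pure phases}\label{s:pure}
From now on, $d\ge3$ and $z$ is large. This subsection applies in $\R^d$. It also applies in the cylinder
\[
\X=\T\times\R,\qquad\T=(\R/N\Z)^{d-1},\qquad N\text{ large},
\]
to domains $D^\pm\subseteq\{|x_d|\le N^{d+3}\}$. A set is \emph{vacant} if it contains no particle of either colour. If $Q$ is mixed, then $\hat Q$ contains a cell without plus particles that is adjacent to a cell with one. That cell is vacant, and its block is mixed.

\emph{Erasing components.} Suppose the blocks carry marks $0$, $1$ or $\star$, and that $0$ is never adjacent to $1$. Consider a finite component of $\star$-blocks, of diameter at most $N/4$ in the cylinder. Its \emph{filling} is its union with the blocks it encloses. The blocks adjacent to the filling form a connected set \cite[Theorem 4]{Ti}, so they all carry the same mark. We \emph{erase} the component by giving this mark to its filling. Afterwards $0$ is still not adjacent to $1$. Two fillings are either nested or non-adjacent.

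For bounded $D^\pm$, the uncoloured configuration $\omega=\omega^+\cup\omega^-$ has a density with respect to $\pi_{D^+\cup D^-}$ proportional to
\[
\mathsf w(\omega)=\prod_{\mathcal C}\big(\1\{\mathcal C\subseteq D^+\}+\1\{\mathcal C\subseteq D^-\}\big).
\]
Here $\mathcal C$ runs over the components for steps of length at most $1$.

\begin{lemma}\label{l:fe}
Let $R_1\subseteq R\subseteq D^+\cup D^-$, where $R$ is covered by $k$ blocks. Let $\D\subseteq\{\mathsf w>0\}$, and let $\mathcal B$ be an event depending only on $\omega\cap R$. Let $\mathcal R$ be the event that every modification of $\omega$ inside $R$ which leaves $R_1$ vacant belongs to $\D$. Then $P=P_{D^+,D^-}$ satisfies
\[
P(\mathcal B\cap\mathcal R)\le\e^{Ck+z|R_1|}\,\pi(\mathcal B)\,P(\D).
\]
\end{lemma}

\begin{proof}
At most $Ck$ components come within distance $1$ of $R$. Hence two non-zero weights of configurations that agree off $R$ differ by a factor of at most $\e^{Ck}$. Fix $\omega\setminus R$, which determines $\mathcal R$. Inside $R$, compare $\mathcal B$ with the event that $R_1$ is vacant, whose Poisson probability is $\e^{-z|R_1|}$.
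\end{proof}

Call a system with bounded domains \emph{pure} if the domain $D^{\rm maj}$ of one colour contains the $\frac12$-neighbourhood of the domain $D^{\rm min}$ of the other. Then $\mathsf w>0$ everywhere, and Lemma \ref{l:fe} gives
\begin{equation}\label{peierls}
P(R\text{ is vacant})\le\e^{Ck-z|R|}\quad\text{if $R\subseteq D^{\rm maj}$ is covered by $k$ blocks.}
\end{equation}
Thus the probability that each of $k$ given blocks $Q$ has a vacant cell of $D^{\rm maj}$ in $\hat Q$ is at most $\e^{-czk}$.

\begin{lemma}[Locality]\label{l:loc}
Consider a pure system. Let $A$ be a union of at most two balls of radius $100d$, and let $A^t$ be its $t$-neighbourhood, where $t\ge C$ (and $t\le N/10$ in the cylinder). Replacing $D^{\rm min}$ by $D^{\rm min}\cap A^t$ changes the law of both colours in $A$ by at most $\e^{-t}$ in total variation.
\end{lemma}

\begin{proof}
Mark $Q$ with $\star$ if $\hat Q$ contains a vacant cell lying in $D^{\rm maj}$. A cell adjacent to a cell with a minority particle lies in $D^{\rm maj}$ and has no majority particle. So for every other block $Q$, either all cells of $\hat Q$ contain minority particles (mark $1$) or none does (mark $0$).

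In the cylinder, a $\star$-component of diameter above $N/4$ exists with probability at most $\e^{-czN}$. If there is none, erasing all components leaves only the mark $0$. Each minority cluster then lies in a single filling. By \eqref{peierls}, a minority cluster joins $B(A)$ to $(A^t)^c$ with probability at most $\e^{-czt}$.

Let $\sigma$ be the minority process, $\tilde\sigma$ the minority process of the modified system, and $\sigma'$ the union of the clusters of $\sigma$ contained in $A^t$. Given $\sigma\setminus\sigma'$, the process $\sigma'$ has intensity \eqref{pap} on a subset of $D^{\rm min}\cap A^t$. By comparison, $\sigma'\preceq\tilde\sigma\preceq\sigma$. In a monotone coupling, $\tilde\sigma$ and $\sigma$ therefore differ on $B(A)$ with probability at most
\[
P\big[\#((\sigma\setminus\sigma')\cap B(A))\big]\le Cz\e^{-czt}\le\e^{-t}.
\]
Finally, the conditional law of the majority in $A$ depends only on the minority in $B(A)$.
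\end{proof}

The lemma has two consequences. First, the configurations in two such balls at distance above $2t+2$ are independent up to an error $C\e^{-t}$. Second, as $D^{\rm min}\uparrow\R^d$ the laws converge, and the limit does not depend on the sequence. We call the two limits the \emph{pure phases}. They are invariant under all Euclidean motions.

\subsection{Long-lived stripes and the lower bound}\label{s:str}

\begin{proof}[Proof of Theorem \ref{thm}(b)]
For each large $k$, place boxes $y+\Lambda_{2^k}$ at the points $y$ of an independent Poisson process of intensity $k^{-2}2^{-kd}$. Retain a box if it meets no other box of equal or larger size. Since $\sum k^{-2}<\infty$, this has probability at least $c$. Fill the retained boxes with independent samples of the laws $\mu_{2^k}$, and leave the rest of space empty. The resulting law $\mu$ is a factor of a marked Poisson process, so it is translation-invariant and mixing.

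Let $\Lambda$ be a cube. Relative entropy with respect to $\pi$ is superadditive over disjoint regions. Hence the entropy of the restriction of $\mu_n$ to $(\Lambda-y)\cap\Lambda_n$, integrated over $y$, is at most $2z|\Lambda||\Lambda_n|$. Convexity gives
\[
I(\mu_\Lambda\,|\,\pi_\Lambda)\le z|\Lambda|+Cz|\Lambda|\sum_kk^{-2}.
\]
So $\SI(\mu\,|\,\nu)<\infty$.

Given $t$, choose $n=2^k\in[t^2,2t^2)$. With probability at least $ck^{-2}$, the origin lies in $y+\Lambda_{n/4}$ for a retained box $y+\Lambda_n$. By Proposition \ref{p:stripes}, $\mu T_t(E_n)\ge ck^{-2}$.

Consider the translates of $E_n$ by $10L\Z^d$ that are determined inside a large cube $\Lambda_{n'}$. Let $J$ be their number, and let $F$ count those that occur. The measure $\nu_{n'}$ is the plus marginal of a pure system. By \eqref{peierls}, any $i$ given translates occur together with $\nu_{n'}$-probability at most $\e^{-Wi}$. Therefore $\nu_{n'}[\e^F]\le(1+2\e^{-W})^J$. The Donsker--Varadhan inequality and \eqref{fe} yield
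\[
\SI(\mu T_t\,|\,\nu)\ge(10L)^{-d}\big(ck^{-2}-2\e^{-W}\big)\ge(\log t)^{-d(4d+11)-3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The upper bound is part of Proposition \ref{p:upper}. For the lower bound, apply that proposition to the law $\mu$ above, with $\log t=(2s)^{-1/K}$. This gives $c_*(s)\ge st/\SI(\mu\,|\,\nu)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:stripes}]
Let $\Q=P_{D^+,D^-}$, where
\[
D^\pm=\Lambda_n\cup\bigcup_{i:\,(-1)^i=\pm1}\{|x_d-iL|<L/2-1\}.
\]
For $|i|\le n/(2L)$, call $\{|x_d-iL|\le L/4\}$ the $i$-th \emph{window}, and call $(-1)^{i+1}$ its \emph{wrong colour}. Let $\A$ be the event that no window is crossed from bottom to top by a cluster of its wrong colour. Let $\mu_n$ be the law of $\omega^+\cap\Lambda_n$ under $\Q(\cdot\,|\,\A)$. All constraints hold when $\Lambda_n$ is vacant. So $\mathrm d\mu_n/\mathrm d\pi\le\e^{2z|\Lambda_n|}$, which gives the entropy bound.

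Fix $x\in\Lambda_{n/4}$ and shift the grid by $x$. Let $\A'\subseteq\A$ be the event that
\begin{enumerate}
\item[(i)] every cluster of the wrong colour that meets a window has diameter at most $W$;
\item[(ii)] for every even window, all connected sets of non-liquid blocks in $\Lambda_n\cap\{|x_d-iL|\le L/8\}$ have diameter at most $W$.
\end{enumerate}

\emph{Step 1: $\Q(\A'\,|\,\A)=1-O(n^{-\infty})$.} We treat the window $i=0$. The others are the same up to a translation and an exchange of colours. Put $a=3L/4-3$. Condition on
\begin{itemize}
\item the union $\mathcal C$ of the minus clusters meeting $\{x_d\le-L/4\}$,
\item the plus particles in $\{x_d\le-L/2\}$,
\item all particles in $\{x_d\ge a\}$.
\end{itemize}
These data determine whether $\A$ occurs. On $\A$, the set $\mathcal C$ stays below height $L/4$.

Compare the remaining particles with the system $P_{D_0^+,D_0^-}$ of Proposition \ref{p:flat} in the box $[-n,n]^{d-1}\times[-L/4,a-2]$, with level $0$ moved to height $L/2$. A point $y$ available to the remaining minus particles lies in $D_0^-$, above height $-L/4$, and at distance more than $2$ from $\mathcal C$. Hence all of $B(y)\cap D_0^+$ is available to the remaining plus particles. By \eqref{pap} and comparison, the remaining minus particles are dominated by those of $P_{D_0^+,D_0^-}$.

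So, with conditional probability $1-O(n^{-\infty})$, all minus clusters that meet the window and avoid $\{x_d\le-L/4\}$ have diameter at most $W$. The reflected argument handles those that avoid $\{x_d\ge L/4\}$. On $\A$ there are no others, which proves (i).

The plus particles are Poisson off $B(\omega^-)$. We can therefore extend the coupling so that, in the window and off $B(\mathcal C)$, they contain the plus particles of $P_{D_0^+,D_0^-}$. Under (i), $B(\mathcal C)$ stays below height $-L/4+W+1$. Proposition \ref{p:flat} now gives (ii).

\emph{Step 2: the event $\A$ is rarely left.} Start from $\Q$ and freeze the plus particles outside $\Lambda_n$. Let those inside evolve with birth rate \eqref{pap} and death rate $1$. Put $\omega_t^-=\Pi\setminus B(\omega_t^+)$, where $\Pi$ is an independent Poisson process on $D^-$ that does not change in time. Then $\omega_t=(\omega^+_t,\omega^-_t)$ is stationary with law $\Q$.

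A jump changes the configuration inside one unit ball only. By (i), no jump leads from $\A'$ out of $\A$. Counting the jumps made from $\A\setminus\A'$ gives
\[
\mathbb P(\omega_t\notin\A'\,|\,\omega_0\in\A)\le\Q\big[\big(1+tz|\Lambda_n|+t\,\#(\omega^+\cap\Lambda_n)\big)\1_{(\A')^c}\,\big|\,\A\big].
\]
For $t\le\sqrt n$ this is $O(n^{-\infty})$, by Step 1, the bound on $\mathrm d\mu_n/\mathrm d\pi$ and Poisson tails. By finite speed of propagation, $\omega^+_t$ agrees with $\eta_t$ on $\Lambda_{n/2}$ with probability $1-O(n^{-\infty})$.

\emph{Step 3: $\A'$ implies $\theta_x\omega^+\in E_n$.} Otherwise, all mixed components meeting $x+\Lambda_{3L}$ have diameter below $W$. Erasing them shows that there is one type, liquid or gas, such that the blocks of $x+\Lambda_{2L}$ not of that type form connected sets of diameter below $W$. This cube spans a window of each parity.

In any planar square of blocks, either liquid blocks join top and bottom, or non-liquid blocks join left and right. If the type is liquid, a plus cluster therefore crosses an odd window, contradicting $\A$. If the type is gas, a square of side about $10W$ in the middle of an even window contradicts (ii).
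\end{proof}

\subsection{Flat interfaces: iteration over scales}\label{s:flat}
We first study an interface in the cylinder $\X$, where it has no lateral boundary. Write $x=(x',x_d)$. A \emph{scale} is a number $10\cdot2^i\le N$, and $N$ is itself of this form. Put
\[
m=d-1,\qquad\ell_0=\lceil\log^2N\rceil,\qquad L_*=\ell_0^{2d+3},\qquad M=N^{d+2}.
\]
We always take $N$ large after fixing $z$.

Let $\xi$ consist of the centres of all cells below height $-M$, regarded as fixed plus particles. Let $P=P_{D^+,D^-}$ with
\[
D^+=\{|x_d|\le M\},\qquad D^-=\{x_d\le M+1\}\setminus B(\xi).
\]

Call a mixed component \emph{large} if its diameter is at least $10d\ell_0$; it then has at least $\ell_0$ blocks. The \emph{interface} $\Gamma$ is the union of the large components. Erasing all other mixed components splits $\X\setminus\Gamma$ into a liquid region $X_+$, containing the bottom, and a gas region $X_-$, containing the top. By construction:
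\begin{enumerate}
\item[($\Gamma$1)] $X_+$ and $X_-$ are not adjacent. The blocks of $X_+$ adjacent to $\Gamma$ are liquid, and those of $X_-$ are gas.
\item[($\Gamma$2)] A connected set of non-liquid blocks meeting $X_+$, or of non-gas blocks meeting $X_-$, has diameter below $10d\ell_0$.
\item[($\Gamma$3)] Every vertical line meets $\Gamma$. No cluster of either colour meets both $X_+$ and $X_-$.
\end{enumerate}
Define
\[
\osc(r)=\sup\{|x_d-y_d|:\ x,y\in\Gamma,\ |x'-y'|_\infty\le r\}.
\]
By ($\Gamma$3), $\osc(kr)\le k\osc(r)$ for integers $k\ge1$. We write $\mathsf F(\ell,\eps)$ for the property that $\osc(r)\le\eps\sqrt{\ell r}$ for all $r\ge\ell$.

We need to keep the interface away from the ends of the cylinder. For $1\le j\le N^d$, put $a_j=10jN$. Let $\D_j$ be the event that no chain of particles with steps at most $1$ joins $\{x_d\le-a_j\}$ to $\{x_d\ge a_j\}$. These events increase with $j$, and $\mathsf w>0$ on each of them. For fixed $j$, a property holds \emph{typically} if
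\[
P(\D_j\cap\{\text{it fails}\})\le O(N^{-\infty})\,P(\D_{j+1}),
\]
uniformly in $j$. The next three lemmas are proved in the remaining subsections.

\begin{lemma}[The largest scale]\label{l:top}
Let $\eps>0$, and let $z$ be large depending on $\eps$. Typically, $\Gamma\subseteq\{|x_d|\le a_j+N\}$ and $\osc(N)\le\eps N$.
\end{lemma}

\begin{lemma}[One step down]\label{l:down}
There are $\eps_1,C_1>0$, depending only on $d$, with the following property. Let $\eps\le\eps_1$ and $\tau\le2^{-7}$, and let $z$ be large depending on $\eps,\tau$. Typically, for all scales $\ell\ge L_*$,
\[
\osc(\ell)\le\eps\ell\quad\Longrightarrow\quad\osc(\tau\ell)\le C_1\eps\tau\ell.
\]
\end{lemma}

\begin{lemma}[Logarithmic growth]\label{l:log}
There are $\eps_2,C_2>0$, depending only on $d$, such that for large $z$ the following holds typically. If $\ell$ is a scale with $L_*/\eps_2\le\ell\le2^{-7}N$ and $\mathsf F(\ell,\eps_2)$ holds, then
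\[
\osc(r)\le C_2\big(\osc(\ell)+L_*\log N\big)\log(2r/\ell)\qquad\text{for all }r\ge\ell.
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{p:flat}]
\emph{Step 1: the cylinder.} Choose a power of two $\tau\le2^{-7}$ such that
\[
2C_1C_2\tau\log(2u/\tau)\le\sqrt{u/2}\qquad\text{for all }u\ge\tfrac12.
\]
Put $\eps=\min(\eps_1,\tau\eps_2)$, and then take $z$ large. By Lemma \ref{l:top}, $\mathsf F(N,\eps)$ holds typically.

Suppose that $\mathsf F(\ell,\eps)$ holds and $\ell\ge C_3L_*\log N$, with $C_3$ large. Then $\mathsf F(\tau\ell,\eps_2)$ holds as well. Lemmas \ref{l:down} and \ref{l:log} give, for $r\ge\ell/2$,
\[
\osc(r)\le2C_1C_2\eps\tau\ell\log\big(2r/(\tau\ell)\big)\le\eps\sqrt{\ell r/2}.
\]
This is $\mathsf F(\ell/2,\eps)$. At the last admissible scale, the first inequality shows that typically
\begin{equation}\label{cyl}
\osc(N)\le CL_*\log^2N\le W_0:=\ell_0^{2d+5}.
\end{equation}

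\emph{Step 2: a good boundary condition.} Apply Lemma \ref{l:fe} with $R=R_1=\{|x_d|\le1\}$ and $\mathcal B$ the sure event. It gives $P(\D_1)\ge\e^{-C_zN^m}$. Hence there is a $j\le N^d-2$ with $P(\D_{j+2})\le2P(\D_j)$. By \eqref{cyl} and Lemma \ref{l:top}, there is then a height $|a|\le a_j+N$ such that
\[
\mathcal G=\big\{\Gamma\subseteq\{|x_d-a|\le W_0\}\big\}\quad\text{satisfies}\quad P(\mathcal G)\ge N^{-C}P(\D_{j+2}).
\]

Let $\Lambda'$ be a cube of side $N/2$ centred at height $a$. Resample $\omega^+$ in $\Lambda'$ from its Gibbs distribution, and then resample $\omega^-$ given $\omega^+$. This preserves $P$. If the old configuration is in $\mathcal G$, the new interface lies in $\{|x_d-a|\le N\}$. By ($\Gamma$3), the new configuration is then in $\D_{j+1}$. The new interface also contains the blocks of the old one that are far from $\Lambda'$.

Apply \eqref{cyl} with $j+1$ in place of $j$, and average over the plus particles outside $\Lambda'$. We find a boundary condition $\zeta$, which includes $\xi$, such that
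\begin{equation}\label{goodbc}
G_{\Lambda',\zeta}\big(\Gamma\subseteq\{|x_d-a|\le2W_0\}\big)=1-O(N^{-\infty}).
\end{equation}

\emph{Step 3: comparison.} Take $N\in[100n,200n)$, so that $W_0=o(W)$. Place $\Lambda$ near the middle of $\Lambda'$, with matching grids and with its level $0$ within distance $10$ of height $a+3W_0$. From now on, measure heights from this level, and let $D^\pm$ be as in the proposition.

Put $O=\{x_d\ge-1\}\setminus\Lambda$. Under $G_{\Lambda',\zeta}$, let $\mathcal C$ be the union of the plus clusters meeting $O$. Given $\mathcal C$, the other particles in $\Lambda'$ have Papangelou intensity at most
\[
z\,\1\{x\notin O\}\exp\big(-z|B(x)\setminus B(\eta\cup(\zeta\setminus\mathcal C))|\big).
\]
The set $B(\zeta\setminus\mathcal C)$ is disjoint from $D^-$. By \eqref{pap}, these particles are therefore dominated by $\omega^+$ under $P_{D^+,D^-}$.

On the event in \eqref{goodbc}, ($\Gamma$2) shows that $\mathcal C$ stays above height $-C\ell_0$. It also shows that the connected sets of non-liquid blocks below height $-W$ have diameter at most $C\ell_0$. The event in the proposition is increasing in $\omega^+$ and depends only on $\Lambda'$, so the first assertion follows. The second follows because liquid blocks contain no minus particles.
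\end{proof}

\subsection{The interface is almost minimal}\label{s:min}
We start with two applications of Lemma \ref{l:fe}, both with $\D=\D_j$.

First, filling cells outside $\{|x_d|\le a_j+1\}$ preserves $\D_j$. A connected set of $\ell_0$ mixed blocks provides $c\ell_0$ vacant cells. A union bound shows that typically there is no such set outside $\{|x_d|\le a_j+30\}$.

Second, emptying a block preserves $\D_j$, and a Poisson variable of mean $10^dz$ exceeds $\ell_0$ with probability $O(N^{-\infty})$. Thus, typically,
\begin{equation}\label{zone}
\Gamma\subseteq\{|x_d|\le a_j+N\},\quad\text{and no block contains more than $\ell_0$ particles.}
\end{equation}

Fix small $\rho,\delta>0$, and subdivide the cells into \emph{fine cells} of side $\rho$. The \emph{gap} $S$ is the union of the vacant fine cells in $\Gamma$. Every block of $\Gamma$ is equal or adjacent to a block containing a whole cell of $S$. Put
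\[
A^\pm=X_\pm\cup(\omega^\pm\cap\Gamma).
\]
By ($\Gamma$1), $\dist(A^+,A^-)>1$. With $\rho'=\sqrt d\rho$, let $\varphi$ be the function $(\dist(\cdot,A^+)-\rho')/(1-2\rho')$, truncated to $[0,1]$. Then
\begin{equation}\label{phi}
\varphi=0\text{ on }X_+,\quad\varphi=1\text{ on }X_-,\quad\{0<\varphi<1\}\subseteq S,\quad|\nabla\varphi|\le(1+C\rho)\1_S .
\end{equation}

A \emph{box} is a union of blocks in $\{|x_d|<a_{j+1}\}$ that forms either a cube of side at most $N/2$ or a horizontal slab of $\X$. For a box $\Delta$ and a set $F\subseteq\X$, define two sets:
\begin{itemize}
\item $F^\sharp$ is the union of the fine cells of $\Delta$ that are neither contained in $F$ nor at distance more than $1$ from $F$;
\item the \emph{mismatch} $\M$ is the union of the boundary blocks of $\Delta$ that lie neither in $X_+\cap F$ nor in $X_-\setminus F$.
\end{itemize}
A union of blocks in $\{|x_d|\le a_{j+1}\}$ is \emph{coarse} if each of its components has at least $\ell_0$ blocks.

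\begin{lemma}[Almost minimality]\label{l:min}
Let $z$ be large depending on $\rho,\delta$. Typically, for all $\Delta$, all $F$ and all coarse $\K\supseteq(\Gamma\cap\Delta)\cup F^\sharp\cup\M$,
\begin{equation}\label{min}
|S\cap\Delta|\le|F^\sharp|+|\M|+\delta|\K|.
\end{equation}
\end{lemma}

\begin{proof}
Assume \eqref{zone}, and put $R_0=S\cap\Delta$ and $R_1=F^\sharp\cup\M$. The set $\Delta\setminus R_1$ splits into a part $F^+\subseteq F$ and a part $F^-$ at distance more than $1$ from $F$. A boundary block of $\Delta$ that meets $F^\pm$ lies in $X_\pm$. Hence the two sets $(A^\pm\setminus\Delta)\cup F^\pm$ are at distance more than $1$. They contain all particles of any modification inside $\Delta$ that leaves $R_1$ vacant. Every such modification therefore belongs to $\D_{j+1}$.

There are at most $C^k$ coarse sets $\K$ with $k$ blocks, because they have at most $k/\ell_0$ components and $N^{C/\ell_0}\le2$. Each contains at most $\e^{Ck\rho^{-d}}$ pairs $(R_0,R_1)$. Apply Lemma \ref{l:fe} with $R=R_0\cup R_1$ and $\mathcal B=\{R_0\text{ is vacant}\}$. A fixed pair with $|R_0|-|R_1|>\delta k$ contributes at most $\e^{Ck-z\delta k}P(\D_{j+1})$. It remains to sum over $k\ge\ell_0$.
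\end{proof}

The rest of this subsection is deterministic. It uses only \eqref{zone} and \eqref{min}, and its constants do not depend on the small parameters $\rho,\delta$.

Take $F=\X$, and let $\K$ be the union of $\Gamma\cap\Delta$ and the boundary blocks. For a cube $\Delta$ of side $r\ge10\ell_0$, this gives
\[
|\Gamma\cap\Delta|\le C|S\cap\Delta|+Cr^m\le Cr^m+C\delta|\Gamma\cap\Delta|.
\]
Hence
\begin{equation}\label{area}
|\Gamma\cap\Delta|\le Cr^m.
\end{equation}

\begin{lemma}[Density estimate]\label{l:dens}
Let $\Delta$ be a cube of side $r\in[\ell_0^4,N/4]$ centred at a point of $\Gamma$. Then $|\Delta\setminus X_+|\ge cr^d$ and $|\Delta\setminus X_-|\ge cr^d$.
\end{lemma}

\begin{proof}
We treat $X_+$, using $F=\X$. For $X_-$ one uses $F=\emptyset$. Let $\Delta_s$ be the cube of $(2s+1)^d$ blocks around the central block. Let $\mathsf p(s)$ and $\mathsf q(s)$ count the blocks of $\Gamma\cap\Delta_s$ and of $\Delta_s\setminus X_+$. The mismatch of $\Delta_s$ has $\mathsf q(s)-\mathsf q(s-1)$ blocks.

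For $s\ge\ell_0$, the components of $(\Gamma\cap\Delta_{s+\ell_0})\cup\M$ that meet $\Delta_s$ form a coarse set. Indeed, by ($\Gamma$1), each contains either a block of $\Gamma\cap\Delta_s$ or all boundary blocks of $\Delta_s$. So \eqref{min} gives
\[
\mathsf p(s-1)\le C\big(\mathsf q(s)-\mathsf q(s-1)\big)+\tfrac12\mathsf p(s+\ell_0).
\]
Iterate this $\ell_0$ times and average over $s\in(k,2k]$, where $k\ge2\ell_0^2$. The remainder is at most $2^{-\ell_0}N^d<\frac12$. Since $\mathsf p(k)$ is an integer, we get $\mathsf p(k)\le C\mathsf q(3k)/k$.

Every block outside $X_+$ that is adjacent to $X_+$ belongs to $\Gamma$. If $\mathsf q(k)\le\frac12(2k+1)^d$, the relative isoperimetric inequality therefore gives $\mathsf q(k)\le C\mathsf p(k)^{d/m}$. So $u(k)=\mathsf q(k)/k^d$ satisfies $u(k)\le Cu(3k)^{d/m}$ whenever $u(3k)$ is small.

Suppose that $|\Delta\setminus X_+|<cr^d$ with $c$ small. After $i$ such steps, $u\le2^{-(d/m)^i}$. At least $\log_3\ell_0$ steps are available before $k$ reaches $[2\ell_0^2,6\ell_0^2]$. There $\mathsf q(k)<1$, although the central block lies in $\Gamma$. This is a contradiction.
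\end{proof}

\begin{proof}[Proof of Lemma \ref{l:top}]
The first claim is in \eqref{zone}. Apply \eqref{min} to the slab $\{|x_d|\le a_j+2N\}$ with $F=\{x_d\le0\}$. There is no mismatch, and $|\Gamma|\le C|S|$. Hence $|\Gamma|\le CN^m$ and
\[
\int|\nabla\varphi|\le(1+\kappa)N^m,\qquad\kappa=C(\rho+\delta).
\]
Since $\int\partial_d\varphi=N^m$, it follows that $\int(\partial_d\varphi)_-\le\kappa N^m$. By Cauchy--Schwarz, the horizontal gradient satisfies $\int|\nabla'\varphi|\le C\sqrt\kappa N^m$.

Let $\bar\varphi(x_d)$ be the horizontal average of $\varphi$, and choose $a$ with $\bar\varphi(a)=\frac12$. Then $\bar\varphi\le\frac12+\kappa$ below $a$, and $\bar\varphi\ge\frac12-\kappa$ above $a$. The Poincar\'e inequality on horizontal slices gives
\[
|X_-\cap\{x_d<a\}|+|X_+\cap\{x_d>a\}|\le C\int|\varphi-\bar\varphi|\le C\sqrt\kappa N^d.
\]
For small $\rho,\delta$, Lemma \ref{l:dens} now excludes points of $\Gamma$ with $|x_d-a|\ge\eps N/2$.
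\end{proof}

\begin{proof}[Proof of Lemma \ref{l:down}]
We use De Giorgi's theorem in the following form; see \cite[Part III]{Ma}. Suppose that $E$ locally minimises perimeter in $(-\frac12,\frac12)^d$, and that $\{x_d<-\eps\}\subseteq E\subseteq\{x_d<\eps\}$ there, with $\eps\le c$. Then $\partial E\cap(-\frac18,\frac18)^d$ is a graph with Lipschitz constant at most $C\eps$.

It suffices to prove the implication for all small $\rho,\delta$ and all large $N$. Suppose it fails along a sequence with $\rho,\delta\to0$ and $N\to\infty$, at points $x,y\in\Gamma$. Take a cube of blocks of side $r=\ell/2$, centred within distance $C$ of $x$, and rescale it to the unit cube. By \eqref{phi} and \eqref{area}, the rescaled functions $\varphi$ are bounded in $BV$. Along a subsequence, $X_+$ therefore converges in $L^1$ to a set $E$, and $X_-$ converges to its complement. For the concentric open cube $U_s$ of side $s<1$,
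\[
\operatorname{Per}(E;U_s)\le\liminf r^{-m}|S\cap rU_s|.
\]

We claim that $E$ is a local minimiser. Let $E'$ have finite perimeter with $E'\triangle E\Subset U_s$, and let $s<s'<1$. Choose smooth bounded sets $F_i$ that converge to $E'$ in $L^1(U_{s'})$ and satisfy
\[
\limsup_i\operatorname{Per}(F_i;\overline U_{s'})\le\operatorname{Per}(E';\overline U_{s'}).
\]
Fix $i$ and take $F=rF_i$. By averaging over the boxes $\Delta$ between $rU_s$ and $rU_{s'}$, we find one with
\[
r^{-m}|\M|\le C(s'-s)^{-1}|(F_i\triangle E')\cap U_{s'}|+o(1).
\]
Since $F_i$ is smooth, $r^{-m}|F^\sharp|\le\operatorname{Per}(F_i;\overline U_{s'})+o(1)$.

Let $\K$ consist of $\Gamma\cap\Delta$, the boundary blocks of $\Delta$, and the blocks of $\Delta$ within distance $2$ of $\partial F$. This set is coarse and has volume $O(r^m)$ for fixed $i$. Apply \eqref{min} and pass to the limit along the sequence. Then let $i\to\infty$ and $s'\downarrow s$. For almost every $s$ we obtain $\operatorname{Per}(E;U_s)\le\operatorname{Per}(E';U_s)$, which proves the claim.

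De Giorgi's theorem applies to $E$ with $2\eps$ in place of $\eps$. By Lemma \ref{l:dens} and \eqref{area}, the rescaled points $x,y$ converge to points of $\partial E$ along a subsequence. Hence $|x_d-y_d|\le C\eps\tau\ell+o(\ell)$. This is a contradiction if $C_1=2C$.
\end{proof}

We also need to know that the exposed surface is mostly horizontal. For $x\in\eta$, put
\[
O_x(\eta)=\{u\in\mathbb S^{d-1}:\ x+u\notin B(\eta\setminus\{x\})\}.
\]
Let $\Sigma$ be surface measure on the pairs $(p,u)=(x+u,u)$ with $x\in\omega^+\cap\Gamma$ and $u\in O_x(\omega^+)$. By ($\Gamma$1), it describes $\partial B(A^+)$ together with its outer normal. The divergence theorem shows that
\begin{equation}\label{proj}
\text{the image of $u_d\,\Sigma$ under $(p,u)\mapsto p'$ is Lebesgue measure on $\T$.}
\end{equation}
An \emph{$\ell$-square} is a tile of the grid of mesh $\ell$ in $\T$.

\begin{lemma}[Tilt]\label{l:tilt}
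Let $\ell\le2^{-7}N$ be a scale with $\max(\osc(\ell),L_*)\le\eps\ell$, where $\eps\le c$. Then every $\ell$-square $q$ satisfies
\[
\int_{p'\in q}(1-u_d)\d\Sigma\le C(\eps+\rho+\delta)\ell^m.
\]
\end{lemma}

\begin{proof}
Enlarge $q$ by one block on each side to obtain $q'$. Let $\Delta$ be a cube over $q'$ centred at the height of $\Gamma$. Taking a lower half-space for $F$ in \eqref{min} gives
\[
|S\cap\Delta|\le|q'|+C(\eps+\rho+\delta)\ell^m.
\]
For $(p,u)$ as above and $\frac14<s<\frac34$, the point $p-su$ has the unique nearest point $p-u$ in $A^+$. So the map $(p,s)\mapsto p-su$ is injective, its Jacobian is at least $c$, and $\nabla\varphi=u/(1-2\rho')$ on its image. The integral is therefore at most
\[
C\int_\Delta(|\nabla\varphi|-\partial_d\varphi)\le C\big((1+C\rho)|S\cap\Delta|-|q'|\big).\qedhere
\]
\end{proof}

\subsection{A first-variation formula with noise of surface order}\label{s:ward}
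For a compactly supported smooth vector field $v$, put
\begin{equation}\label{Y}
Y_v(\eta)=z\int_{B(\eta)}\dv v-\sum_{x\in\eta}\dv v(x)-z\sum_{x\in\eta}\int_{O_x(\eta)}u\cdot\big(v(x+u)-v(x)\big)\d u .
\end{equation}
The gradient of $|B(\eta)|$ with respect to the particle $x$ is $\int_{O_x(\eta)}u\d u$. By the divergence theorem, $Y_v$ is thus the derivative of the energy along $v$, minus $\sum_x\dv v(x)$. The fluctuations of $Y_v$ are of volume order. The point of the next lemma is that averaging over the bulk leaves fluctuations of surface order.

Let $U$ be the union of the blocks within two steps of $\Gamma$. Call $\gamma=(\Gamma,\omega^+\cap U)$ the \emph{data} of the configuration; they determine $X_\pm$. Let $P^\gamma$ be the Gibbs distribution of the plus particles in $D^+\setminus U$, given $\gamma$ and $\xi$. Call $\gamma$ \emph{regular} if it satisfies \eqref{zone} on $U$, as well as \eqref{area}. Typically, $\gamma$ is regular.

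\begin{lemma}\label{l:ward}
Let $L_*\le r\le N$. Let $v$ be a fixed vector field, supported in a cube of side $r$ in $\{|x_d|\le a_j+3N\}$, with $|\nabla^iv|\le r^{1-i}$ for $i=0,1,2$. (For $r=N$ the cube is a slab of $\X$.) Then typically, and uniformly in $v$,
\[
|P^\gamma[Y_v]|\le L_*r^{m/2}.
\]
\end{lemma}

\begin{proof}
By linearity we may take $v=\psi e_i$, at the cost of a factor $d$. For $|\lambda|\le r^{-m/2}$, the map $\Phi_\lambda=\mathrm{id}+\lambda v$ is a diffeomorphism of $D^+$. It moves points by at most $1$ and changes distances by a factor $1+O(\lambda)$. Under $P$, the configuration $\Phi_\lambda^{-1}\omega^+$ has density $\e^{-H_\lambda}/Z$ with respect to $\pi_{D^+}$, where $Z$ does not depend on $\lambda$ and
\[
H_\lambda(\eta)=z|B(\Phi_\lambda\eta)\setminus B(\xi)|-\sum_{x\in\eta}\log(1+\lambda\partial_i\psi(x)).
\]
Fix regular data $\gamma$. Let $\e^{-f(\lambda)}$ be the integral of $\e^{-H_\lambda}$ over the particles outside $U$. Let $P_\lambda$ be the corresponding probability measure, so that $P_0=P^\gamma$.

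\emph{Step 1: the bulk is pure.} Under $P_\lambda$, the images under $\Phi_\lambda$ of the particles in $X_+\setminus U$ and in $X_-\setminus U$ are independent. Each is the plus marginal of a pure system:
\begin{itemize}
\item In the gas part there is no fixed particle nearby. Plus is the minority, and $D^{\rm maj}=B(D^{\rm min})$.
\item In the liquid part, plus is the majority, and $D^{\rm min}$ is $B(D^{\rm maj})$ with the unit balls around the fixed particles removed. All deformed cells surrounding $D^{\rm maj}$ contain a fixed particle. So $D^{\rm min}$ has distance more than $\frac12$ from the complement of $D^{\rm maj}$.
\end{itemize}
Hence Lemma \ref{l:loc} applies. Also, a mixed block outside $\Gamma$ forces a vacant deformed cell in $D^{\rm maj}$. By \eqref{peierls},
\begin{equation}\label{mixed}
P_\lambda(k\text{ given blocks outside $\Gamma$ are mixed})\le\e^{-czk}.
\end{equation}

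\emph{Step 2: the free energy is almost linear.} We show that
\begin{equation}\label{lip}
|f'(\lambda)-f'(0)|\le C_z\ell_0^{2d+2}r^m|\lambda|+O(N^{-\infty}).
\end{equation}
Put $v_\lambda=v\circ\Phi_\lambda^{-1}$ and $J_\lambda=(\dv v_\lambda)\circ\Phi_\lambda=\partial_i\psi/(1+\lambda\partial_i\psi)$. Then
\[
\partial_\lambda H_\lambda(\eta)=Y_{v_\lambda}(\Phi_\lambda\eta)=\sum_Qg_Q^\lambda(\eta),\qquad f'(\lambda)=\sum_QP_\lambda[g_Q^\lambda].
\]
Here $g^\lambda_Q$ is obtained by restricting the volume integral and the two sums in \eqref{Y} to $\Phi_\lambda Q$. Only $Cr^d$ blocks contribute. With $n_Q=1+\#(\eta\cap\hat Q)$, we have
\begin{equation}\label{g}
|g_Q^\lambda|\le C_zn_Q,\qquad|g_Q^\lambda-g_Q^0|\le C_z|\lambda|n_Q^2.
\end{equation}
To check the second bound, pull the integrals back by $\Phi_\lambda$. The integrands change by $O(\lambda)$, and each ball changes by a set of volume $O(\lambda)$. A particle $y$ removes from $O_x$ the cap $\{u:u\cdot(y-x)\ge|y-x|^2/2\}$. The axis and the height of this cap change by $O(\lambda)$. As $d\ge3$, the cap changes by a set of area $O(\lambda)$.

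Call $Q$ \emph{near} if $\dist(Q,\Gamma)\le2\ell_0$, and \emph{far} otherwise. By \eqref{area}, at most $C\ell_0^dr^m$ contributing blocks are near. For these we write
\[
P_\lambda[g_Q^\lambda]-P_0[g_Q^0]=P_\lambda[g_Q^\lambda-g_Q^0]-\int_0^\lambda\sum_{Q'}\operatorname{Cov}_{P_t}(g_Q^0,g_{Q'}^t)\d t .
\]
Each $n_Q$ is at most $C\ell_0$ plus a variable dominated by a Poisson one. By Lemma \ref{l:loc}, the terms with $\dist(Q,Q')>3\ell_0$ are $O(N^{-\infty})$. By \eqref{g}, the remaining terms sum to at most $C_z\ell_0^{d+2}|\lambda|$.

For a far block, Lemma \ref{l:loc} lets us replace the law of $\Phi_\lambda\eta$ by a pure phase, with error $O(N^{-\infty})$. By Euclidean invariance, the pairs $(x,u)$ with $u\in O_x$ have intensity $\beta_\pm\d x\d u$ in the two phases. Moreover,
\begin{equation}\label{iso}
\int_{\mathbb S^{d-1}}u\cdot(v(x+u)-v(x))\d u=\int_{B(x)}\dv v .
\end{equation}
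Put $x_y=\Phi_\lambda^{-1}(\Phi_\lambda x+y)=x+y+O(\lambda)$. For suitable constants $\alpha_\pm$, the pure-phase mean of $g^\lambda_Q$ equals
\[
\alpha_\pm\int_Q\partial_i\psi-z\beta_\pm\int_Q(1+\lambda\partial_i\psi(x))\int_{B(0)}\big(J_\lambda(x_y)-J_\lambda(x)\big)\d y\d x .
\]
The first term does not depend on $\lambda$. Since $|\nabla J_\lambda|\le C/r$ and $|\nabla(J_\lambda-J_0)|\le C|\lambda|/r$, the second term differs from its value at $\lambda=0$ by at most $C_z|\lambda|/r$. Summing over the far blocks completes the proof of \eqref{lip}.

\emph{Step 3: change of measure.} Note that $f'(0)=P^\gamma[Y_v]$. Let $\mathcal B$ be the set of regular data with $f'(0)>L_*r^{m/2}/d$, and take $\lambda=-r^{-m/2}$. By \eqref{lip}, $f(0)-f(\lambda)\ge\ell_0$ on $\mathcal B$. By \eqref{mixed}, with $P_\lambda$-probability at least $\frac12$ there is no large component outside $\Gamma$, and in that case the configuration has data $\gamma$. Integrating over $\gamma\in\mathcal B$ gives
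\[
P(\Phi_\lambda^{-1}\omega^+\text{ has data in }\mathcal B)\ge\tfrac12\e^{\ell_0}P(\omega^+\text{ has data in }\mathcal B).
\]
The event on the left implies $\D_{j+1}$. Indeed, a crossing chain has a single colour, and it would have to visit the images of both a liquid and a gas block. Hence $P(\gamma\in\mathcal B)\le2\e^{-\ell_0}P(\D_{j+1})$. Negative values of $f'(0)$ are treated with $-\lambda$.
\end{proof}

For divergence-free fields, the lemma is a statement about the interface alone. Consider the $P^\gamma$-mean of surface measure on the pairs $(p,u)=(x+u,u)$, with $x$ a particle and $u\in O_x$. Subtract $\sum_\pm\beta_\pm\1_{X_\pm}(x)\d x\d u$. By \eqref{iso}, the subtracted measure does not contribute to \eqref{Y} when $\dv v=0$.

What remains equals $\Sigma$ for $x\in\Gamma$. For $x$ in a block $Q\not\subseteq\Gamma$, the exposed area is at most $C$, because the cones from the particles to their exposed surfaces are disjoint. It vanishes unless $Q$ is mixed. By \eqref{mixed} and Lemma \ref{l:loc}, the remainder in $Q$ therefore has total variation at most
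\[
C\exp\big(-cz-c\min(\dist(Q,\Gamma),N)\big).
\]
Discard the blocks at distance more than $\ell_0$ from $\Gamma$, at a cost $O(N^{-\infty})$. Call the resulting signed measure $V=\Sigma+V'$. By \eqref{area},
\begin{equation}\label{Vp}
|V'|(p'\in q)\le C\e^{-cz}\ell^m\quad\text{for every $\ell$-square $q$, if $\ell\ge L_*$ and $\osc(\ell)\le\ell$.}
\end{equation}
For divergence-free $v$ as in Lemma \ref{l:ward}, we conclude that typically
\begin{equation}\label{ward}
\Big|\int u\cdot\big(v(p)-v(p-u)\big)\d V\Big|\le CL_*r^{m/2}\le CL_*r^{m-1}.
\end{equation}
The last inequality uses $d\ge3$.

\subsection{Logarithmic growth of the oscillation}\label{s:log}

\begin{proof}[Proof of Lemma \ref{l:log}]
Write $\eps=\eps_2$, and choose $\rho,\delta\le\eps$ and $z$ with $\e^{-cz}\le\eps$. Let $h(y)$ be the height of the top of $\Gamma$ above $y\in\T$. We also regard $h$ as a periodic function on $\R^m$. Put
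\[
o_r=\osc(r)+L_*,\qquad w=o_\ell.
\]
Let $\mathcal N<\infty$ be the supremum, over all cubes in $\R^m$ of side at least $\ell$, of the root-mean-square deviation of $h$ from its mean on the cube. The hypothesis, and chaining over dyadic cubes, give for $r\ge\ell$
\begin{equation}\label{chain}
o_r/r\le2\eps\sqrt{\ell/r},\qquad o_r\le C(\mathcal N+w)\log(2r/\ell).
\end{equation}
It therefore suffices to prove $\mathcal N\le C(w+L_*\log N)$.

\emph{Step 1: the stress is nearly isotropic.} Let $\mathsf a(u)=u_d^2\,\mathrm{Id}-u'\otimes u'$, an $m\times m$ matrix. For $a\in\R$, let $\mathsf b_a$ be the image of $(p_d-a)\,\mathsf a(u)\,V$ on $\T$, and put
\[
\mathsf g_a=\mathsf b_a-(h-a)\,\mathrm{Id}\d y .
\]
We have $|\mathsf a(u)-u_d\,\mathrm{Id}|\le C(1-u_d)$. Consider an $\ell$-square $q$. By \eqref{proj}, Lemma \ref{l:tilt} and \eqref{Vp}, the mass of $|V|$ above $q$ is at most $C\ell^m$. For the same reasons, the image of $\mathsf aV$ on $q$ differs from $\mathrm{Id}\d y$ by at most $C\eps\ell^m$ in total variation. Above $q$, both $p_d$ and $h$ stay within $Cw$ of one constant. Hence
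\begin{equation}\label{ga}
|\mathsf g_a|(q)\le C\int_q\big(\eps|h-a|+w\big).
\end{equation}

\emph{Step 2: bending fields.} Let $r\ge\ell$ be a scale and $y\in\T$. Let $\Psi$ be a smooth function on $\T$ with $|\nabla^i\Psi|\le Cr^{4-i}$ for $i\le8$. If $r<N$, assume that $\Psi$ is supported within distance $r/4$ of $y$. Put $\phi=\Delta\Psi$, where $\Delta$ is now the horizontal Laplacian, and put $t=x_d-h(y)$. Let $\chi(t)$ be a cutoff at scale $r$, equal to $1$ for $|t|\le r/4$ and to $0$ for $|t|\ge r/2$.

For any functions $g(t)$ and $\psi(x')$, the field $\mathsf v[g,\psi]=(-g'\nabla\psi,\,g\Delta\psi)$ is divergence-free. We use
\[
v=\mathsf v[\chi,\Psi]+\mathsf v[\tfrac12t^2\chi,\phi],\qquad\hat v=\mathsf v[t\chi,\phi].
\]
The fields $v/(Cr)$ and $\hat v/C$ satisfy the bounds of Lemma \ref{l:ward}.

Below, $\Psi$ will be a translate of one of boundedly many fixed functions at each scale. The height $h(y)$ takes polynomially many values, and $y$ may be restricted to a net of mesh $N^{-C}$ with negligible error. So typically \eqref{ward} holds for all the fields we use at once.

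On the relevant part of the support of $V$ we have $|t|\le Co_r\le C\eps r$, so $\chi=1$ within distance $1$ of it. There $v=(-t\nabla\phi,\ \phi+\frac12t^2\Delta\phi)$, and
\begin{align*}
u\cdot(\nabla v)u&=t\,\mathsf a(u):\nabla^2\phi+\tfrac12t^2u_d\,u'\cdot\nabla\Delta\phi,\\
u\cdot(\nabla\hat v)u&=\mathsf a(u):\nabla^2\phi+t\,u_d\,u'\cdot\nabla\Delta\phi.
\end{align*}
The terms containing $\nabla\phi$ have cancelled, because they form an infinitesimal rotation.

Replacing the differences in \eqref{ward} by derivatives costs $Cr^m$ for $v$ and $Cr^{m-1}$ for $\hat v$. We obtain
\[
\Big|\int t\,\mathsf a:\nabla^2\phi\d V\Big|\le Cr^m\Big(L_*+\frac{o_r^2}r\Big),\qquad
\Big|\int\mathsf a:\nabla^2\phi\d V\Big|\le Cr^m\,\frac{o_r}r .
\]
Now write $p_d-a=t+(h(y)-a)$ and use \eqref{chain}. For every $a\in\R$,
\begin{equation}\label{eq}
r^{-m}\Big|\int h\,\Delta\phi+\int\nabla^2\phi:\mathrm d\mathsf g_a\Big|\le CL_*+C\eps\sqrt{\ell/r}\,\big(o_r+|h(y)-a|\big).
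\end{equation}

\emph{Step 3: decomposition into scales.} Fix a smooth radial function $k$ on $\R^m$, supported in the ball of radius $\frac18$, with $\int k=1$ and $\int|y|^2k=0$. Put $k_r=r^{-m}k(\cdot/r)$. By the Paley--Wiener theorem, $k-k_2=\Delta^2\Psi_1$ for a smooth $\Psi_1$ supported in the ball of radius $\frac14$.

For scales $r<N$, let $\Psi_r=r^4\Psi_1(\cdot/r)$. Let $\Psi_N$ be the mean-zero solution of $N^{-m}\Delta^2\Psi_N=k_N-N^{-m}$ on $\T$. Put $\phi_r=\Delta\Psi_r$ and $h_r=r^{-m}\Delta\phi_r*h$. Then
\[
k_\ell*h=\mathrm{const}+\sum_{\ell\le r\le N}h_r,\qquad|h-k_\ell*h|\le Cw,
\]
where the sum runs over scales. Fix a cube $q\subseteq\R^m$ of side $s\in[\ell,N]$. By periodicity, larger cubes change $\mathcal N$ by a constant factor at most.

\emph{Scales $r\ge s$.} Apply \eqref{eq} with $\Psi=r(\partial_i\Psi_r)(y-\cdot)$, and let $a$ be the mean of $h$ on the cube of side $3r$ around $y$. By \eqref{ga} and \eqref{chain},
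\[
r|\nabla h_r(y)|\le C(\eps\mathcal N+w).
\]
Hence $\sum_{r\ge s}h_r$ oscillates on $q$ by at most $C(\eps\mathcal N+w)$.

\emph{Scales $r<s$.} Let $a$ be the mean of $h$ on $q$. Apply \eqref{eq} with $\Psi=\Psi_r(y-\cdot)$ and sum over $r$, using \eqref{chain}. On $q$ this gives
\[
\Big|\sum_{r<s}h_r+\mathsf T*\mathsf g_a\Big|\le CL_*\log N+C\eps\big(\mathcal N+w+|h-a|\big),\qquad\mathsf T=\sum_{\ell\le r<s}r^{-m}\nabla^2\phi_r .
\]
Here $\mathsf g_a$ may be restricted to the $\ell$-squares within distance $s$ of $q$.

The Fourier transform of $\nabla^2\Delta\Psi_1$ is a Schwartz function that vanishes at the origin. Therefore $|\widehat{\mathsf T}(\zeta)|\le C(1+\ell^2|\zeta|^2)^{-m}$, however many scales occur. The function $(1+\ell^2|\zeta|^2)^{-m}$ is the Fourier transform of a kernel bounded by $C\ell^{-m}\e^{-c|y|/\ell}$. Plancherel's theorem, Young's inequality and \eqref{ga} now give
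\[
\|\mathsf T*\mathsf g_a\|_{L^2}^2\le C\sum_{q'}\ell^{-m}\big(|\mathsf g_a|(q')\big)^2\le Cs^m(\eps\mathcal N+w)^2,
\]
where $q'$ runs over those $\ell$-squares.

Combining the two ranges of scales and taking the supremum over $q$, we find
\[
\mathcal N\le C\eps\mathcal N+C(w+L_*\log N).
\]
The constant $C$ depends only on $d$. Choosing $\eps_2\le1/(2C)$ completes the proof.
\end{proof}

\end{document}
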